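# Signal Recovery on Graphs: The Attainable Rates of Random, Designed and Active Sampling for Bounded Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of approximately bandlimited graph signals of bounded amplitude from $M$ samples with Gaussian noise. Suppose that, along a sequence of undirected graphs, the minimax mean square errors of random, experimentally designed and active sampling have orders $M^{-r}$, $M^{-b}$ and $M^{-a}$. For every smoothness $\beta\ge 1/2$, we show that exponents below one occur together if and only if
$$\frac{2\beta}{2\beta+1}\le r\le b\le a,\qquad b\ge\min\Big\{a,\ \frac{r}{r+2(1-r)(1-a)}\Big\}.$$
Every such triple occurs on very large unweighted regular graphs. In this range, feedback can therefore improve the rate exactly when $\beta<1$. For $\beta\ge1$ and bandwidth $K$, the gain from feedback on connected regular graphs is $O(\max\{1,K^2/M\})$, and this order is attained whenever $K^{3/2}\sqrt{\log K}\le M\le K^2$.

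## I. Introduction

We consider how much the choice of sampled nodes can speed up the recovery of a smooth graph signal. Chen, Varma, Singh and Kovačević [1] introduced approximately bandlimited signals, with a smoothness parameter $\beta\ge1$. Their error bounds depend on the largest amplitude of the signal. For bounded signals, they give the rate $M^{-2\beta/(2\beta+1)}$ under random sampling, and faster rates under designed sampling on certain irregular graphs. In [2], the same authors added minimax lower bounds, matched them on two types of graphs, and concluded that active sampling brings no fundamental further gain. These results leave open which rates are possible on general graphs.

In this paper, we determine all triples of convergence exponents below one for bounded signals with $\beta\ge1/2$, in the limit of large graphs. The main constraint is an inequality linking all three strategies: the faster random sampling converges, the less active sampling can gain over the best design. The gain disappears when the exponent of random sampling reaches $2/3$, which is the value guaranteed by $\beta=1$. We then construct regular graphs that attain every permitted triple, including triples with three distinct exponents. The same construction shows that, even for $\beta\ge1$, feedback can give a polynomial gain before the sample size reaches the square of the bandwidth.

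## II. Discrete Signal Processing on Graphs

We use the framework of [1] for undirected graphs. A graph on $N\ge2$ nodes has a symmetric weighted adjacency matrix. Its Fourier basis $\mathbf v_0,\dots,\mathbf v_{N-1}$ is an orthonormal eigenbasis, ordered by decreasing eigenvalue, and $\widehat x_k=\mathbf v_k^Tx$. Our results hold for every choice of basis within the eigenspaces.

We measure error per node, using
$$\langle x,x'\rangle=\frac1N\sum_i x_ix_i',\qquad \|x\|^2=\langle x,x\rangle .$$
The Euclidean norm is $\|\cdot\|_2$. Constants hidden by $\lesssim$ and $\asymp$ may depend on the fixed parameters, but not on the graph, the sample size or the scale.

## III. Problem Formulation

### A. Graph Signal Model

Fix an integer $K\ge1$, $\beta\ge1/2$ and $\mu>0$, and put
$$S(x)=\frac1N\sum_{k\ge K}(1+k^{2\beta})\,\widehat x_k^2 .$$
The approximately bandlimited class $\mathrm{ABL}(K,\beta,\mu)$ of [1] is $\{x:S(x)\le\mu\|x\|^2\}$.

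**Definition 1.** The class of *bounded approximately bandlimited* signals is
$$\mathcal E=\{x:\ S(x)\le\mu,\ \|x\|_\infty\le1\}.$$

It contains $\mathcal B=\mathrm{ABL}(K,\beta,\mu)\cap\{\|x\|_\infty\le1\}$. On a connected regular graph, $\mathbf v_0$ is constant, so $\frac12\mathbf 1+\frac14\mathcal E\subset\mathcal B$. Since extra noise can be simulated, the minimax risks of $\mathcal E$ and $\mathcal B$ then differ by at most a factor 16. All our results on such graphs therefore hold for $\mathcal B$ too.

### B. Sampling & Recovery

Sampling node $i$ returns $y=x_i+\epsilon$, with fresh noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$. Repetition is allowed. We compare three strategies:

- *Random sampling* draws nodes independently and uniformly.
- *Experimentally designed sampling* chooses all nodes, possibly at random, before seeing any measurement.
- *Active sampling* may choose each node using the earlier measurements.

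The minimax risks $R_{\rm ran}(M)\ge R_{\rm des}(M)\ge R_{\rm act}(M)$ are the infima of $\sup_{x\in\mathcal E}\mathbb E\|x^*-x\|^2$ over the respective strategies with $M$ samples and all estimators $x^*$.

**Definition 2.** For a sequence of graphs, let $\underline R(M)$ and $\overline R(M)$ be the lower and upper limits of a minimax risk at fixed $M$. The strategy has *exponent* $r$ if $M^{-r}\lesssim\underline R(M)\le\overline R(M)\lesssim M^{-r}$ for all $M\ge1$.

Two elementary bounds will be used. For orthonormal signals $\phi_1,\dots,\phi_k$ and a uniform node $i$, the vector $y\,(\phi_j(i))_j$ is unbiased for $(\langle x,\phi_j\rangle)_j$ and has second moment at most $(1+\sigma^2)k$. Averaging gives, as in [1],
$$R_{\rm ran}(M)\le\mu\kappa^{-2\beta}+(1+\sigma^2)\kappa/M,\qquad\kappa\ge K. \tag{1}$$
The two-point bound for the signals $\pm\min\{1,\sigma/\sqrt M\}\,x$ gives
$$R_{\rm act}(M)\ge \frac{c_\sigma}{M}\max_{x\in\mathcal E}\|x\|^2. \tag{2}$$
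Since $R_{\rm ran}(1)\le\max_{\mathcal E}\|x\|^2$, every exponent lies in $[2\beta/(2\beta+1),1]$.

## IV. Recovery Strategy

We now show how a fixed design can compete with any active strategy.

### A. Recovery Strategy based on Experimentally Designed Sampling

Let $H$ be a space of signals with orthogonal projector $P$. For $\ell_i\in H$, write $Lx=\sum_ix_i\ell_i$ and $\|L\|_{2,1}=\sum_i\|\ell_i\|$.

**Algorithm 1.** Draw node $i$ with probability $w_i=\|\ell_i\|/\|L\|_{2,1}$, measure $y$, and form $X=y\ell_i/w_i$. Return the average of independent copies of $X$. If $L=0$, set $X=0$.

The choice $L=P$, with $H$ a low-frequency band, is Algorithm 2 of [1]. For $x\in\mathcal E$,
$$\mathbb EX=Lx,\qquad \mathbb E\langle v,X\rangle^2\le\langle v,\Gamma v\rangle,\qquad \operatorname{tr}\Gamma=(1+\sigma^2)\|L\|_{2,1}^2, \tag{3}$$
where $\Gamma=(1+\sigma^2)\sum_{w_i>0}\ell_i\otimes\ell_i/w_i$ does not depend on $x$.

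**Lemma 1.** Let $H$ be any subspace of dimension $k\ge1$, and let $m\ge k\min\{k,\log 2N\}$. There is an $L$ with
$$\max_{x\in\mathcal E}\|Px-Lx\|^2+\frac{\|L\|_{2,1}^2}{m}\le\frac{256}{\min\{1,\sigma^2\}}\,R_{\rm act}(m). \tag{4}$$

*Proof.* Use orthonormal coordinates on $H$, so that $P$ and $L$ are $k\times N$ matrices. For $Q\in\operatorname{conv}\{xx^T:x\in\mathcal E\}$, consider
$$\operatorname{tr}\big((P-L)Q(P-L)^T\big)+\|L\|_{2,1}^2/m .$$
This function is convex and coercive in $L$, and affine in $Q$ on a compact convex set. It has a saddle point $(L,Q)$, whose value $\Phi$ is the left side of (4). Assume $\Phi>0$.

Put $B=P-L$ and $G=BQ$. By optimality in $L$, every column of $G$ has norm at most $\|L\|_{2,1}/m\le\sqrt{\Phi/m}$. When $\ell_i\ne0$, the $i$th column equals $(\|L\|_{2,1}/m)\,\ell_i/\|\ell_i\|_2$. Hence $GL^T$ is positive semidefinite with trace $\|L\|_{2,1}^2/m$, and
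$$W:=GP^T=BQB^T+GL^T\succeq BQB^T,\qquad\operatorname{tr}W=\Phi .$$

Keep those orthonormal eigenvectors $e_j$ of $W$ whose eigenvalues satisfy $\alpha_j\ge\Phi/(2k)$. Their eigenvalues sum to some $\alpha\ge\Phi/2$. The signals $\psi_j=G^Te_j/\sqrt{\alpha_j}$ satisfy
$$P\psi_j=\sqrt{\alpha_j}\,e_j,\qquad\sum_j\alpha_j\psi_j(i)^2\le\frac\Phi m,\qquad\sum_j\psi_j(i)^2\le\frac{2k}m \tag{5}$$
at every node $i$. The matrix with rows $e_j^TBQ^{1/2}/\sqrt{\alpha_j}$ is a contraction, because $BQB^T\preceq W$. Thus $\sum_j\psi_j\psi_j^T\preceq Q$, and so $\sum_jS(\psi_j)\le\mu$.

Let $\tau=\min\{1,\sigma\}/8$ and $x^z=\tau\sum_jz_j\psi_j$, with independent uniform signs $z_j$. Markov's inequality gives $\Pr(S(x^z)>\mu)\le1/64$. If $m\ge k^2$, then (5) and Cauchy–Schwarz give $\|x^z\|_\infty\le\sqrt2\,\tau<1$. If $m\ge k\log2N$, Hoeffding's inequality gives $\Pr(\|x^z\|_\infty>1)\le(2N)^{-15}$. In both cases,
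$$\Pr(x^z\notin\mathcal E)\le1/32 .$$

Fix an active strategy with $m$ samples and output $x^*$. Let $z_j^*$ be $e_j^TPx^*/(\tau\sqrt{\alpha_j})$, clipped to $[-1,1]$. Then
$$\mathcal L:=\tau^2\sum_j\alpha_j(z_j^*-z_j)^2\le\min\{\|x^*-x^z\|^2,\ 4\tau^2\alpha\}.$$
Let $\delta_j(z)$ be the total variation distance between the laws of the data before and after flipping $z_j$. If $i_t$ is the $t$th sampled node, Pinsker's inequality and the chain rule give
$$\delta_j(z)^2\le\frac{\tau^2}{\sigma^2}\,\mathbb E_z\sum_{t\le m}\psi_j(i_t)^2 .$$
By (5), $\sum_j\alpha_j\delta_j(z)^2\le\tau^2\Phi/\sigma^2\le\alpha/32$. Hence $\sum_j\alpha_j\delta_j(z)\le\alpha/4$.

Since $(u-1)^2+(u+1)^2\ge2$, we have $\mathbb E(z_j^*-z_j)^2\ge1-\mathbb E\delta_j(z)$. Therefore $\mathbb E\mathcal L\ge3\tau^2\alpha/4$. Signals outside $\mathcal E$ contribute at most $\tau^2\alpha/8$. The maximum risk on $\mathcal E$ is thus at least $5\tau^2\alpha/8\ge\tau^2\Phi/4$. ∎

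**Theorem 1.** On every graph, for $\kappa\ge K$ and $m\ge\max\{M,\ \kappa\min\{\kappa,\log2N\}\}$,
$$R_{\rm des}(M)\le C_\sigma\,\frac mM\,R_{\rm act}(m)+\mu\kappa^{-2\beta}.$$

*Proof.* Apply Lemma 1 to the first $\min\{\kappa,N\}$ frequencies, and run Algorithm 1 with $M$ samples. The discarded energy is at most $\mu\kappa^{-2\beta}$. The remaining bias and the variance are bounded by (3) and (4). ∎

**Corollary 1.** On every connected regular graph, for $\beta\ge1$,
$$R_{\rm des}(M)\le C_{\mu,\sigma}\max\{1,K^2/M\}\,R_{\rm act}(M).$$

*Proof.* Take $\kappa=\max\{K,\lfloor\sqrt M\rfloor\}$ and $m=\max\{M,K^2\}$. Then $\kappa^{-2\beta}\le4/M$, and this term is absorbed using (2), since $\mathbf 1\in\mathcal E$. ∎

Taking $\kappa=M\ge K$ in Theorem 1 also gives $R_{\rm des}(M)\lesssim R_{\rm act}(M)\log 2N+1/M$. On connected regular graphs, a polynomial gain from feedback at such sample sizes thus requires $\log N$ to grow like a power of $M$.

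### B. Convergence Rates

Theorem 1 measures the size of the class by its bandwidth. We next replace the bandwidth by the metric entropy, which the rate of random sampling controls. Define
$$s=\frac{r}{2(1-r)},\qquad b_*(r,a)=\min\Big\{a,\ \frac{s}{1+s-a}\Big\}=\min\Big\{a,\ \frac{r}{r+2(1-r)(1-a)}\Big\}.$$
For $a<1$, we have $b_*<a$ exactly when $s<a$.

**Theorem 2.** Let $1/2\le r<1$ and $1/2<a<1$. If a sequence of graphs satisfies $\overline R_{\rm ran}(M)\lesssim M^{-r}$ and $\overline R_{\rm act}(M)\lesssim M^{-a}$, then $\overline R_{\rm des}(M)\lesssim M^{-b_*(r,a)}$.

*Proof.* All risks are at most one, so assume that $M$ is large. We use the hypotheses only at sample sizes bounded in terms of $M$. They hold simultaneously on all sufficiently late graphs; fix such a graph. Put
$$h=\big\lceil\max\{M^{1/2},M^{1/(2+2s-2a)}\}\big\rceil=o(M).$$

*Step 1: a small net.* Consider a $\delta$-separated subset of $\mathcal E$ inside a ball of radius $2\delta$, where $\delta\le1$. With $m\asymp\delta^{-2/r}$ random samples, its members can be identified with error probability at most $1/2$. Their pairwise Kullback–Leibler divergences are at most $8m\delta^2/\sigma^2$. By Fano's inequality, the logarithm of the cardinality is $O(\delta^{2-2/r})=O(\delta^{-1/s})$. Summing over dyadic radii shows that $\mathcal E$ has an $h^{-s}$-net with $e^{O(h)}$ points.

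*Step 2: small variance in every direction.* Let $p$ be the least integer with $2^ph\ge M$, and let $H_p$ be spanned by the first $\min\{M,N\}$ frequencies. The energy outside $H_p$ is at most $\mu/M$.

For $l=p,p-1,\dots,0$, given $H_l$ of dimension at most $2^lh$, apply Lemma 1 with $m=(2^lh)^2$. We obtain $X_l$ and $\Gamma_l$ as in (3), with squared bias $O((2^lh)^{-2a})$ and $\operatorname{tr}\Gamma_l\lesssim(2^lh)^{2-2a}$. For $l\ge1$, let $H_{l-1}$ be spanned by the leading $\min\{2^{l-1}h,\dim H_l\}$ eigenvectors of $\Gamma_l$. Let $\Pi_l$ project onto $H_l\ominus H_{l-1}$. On this space, $\Gamma_l$ has norm $O((2^lh)^{1-2a})$.

Choose $l\in\{1,\dots,p\}$ with probability $\pi_l\propto2^{l(1-2a)}$, and set $X=\Pi_lX_l/\pi_l$. This uses one sample. Since $a>1/2$, we have $\pi_l\asymp2^{l(1-2a)}$. With $\Pi=\sum_l\Pi_l$, orthogonality gives
$$\|\mathbb EX-\Pi x\|^2\lesssim h^{-2a},\qquad\mathbb E\langle v,X\rangle^2\lesssim h^{1-2a}\|v\|^2 .$$

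*Step 3: recovery.* Spend half the samples on averaging $X_0$. This recovers the component in $H_0$ with risk $O(h^{-2a}+h^{2-2a}/M)$.

Split the other half into $g=\lceil C_1h\rceil$ equal groups, and average $X$ within each. For a unit vector $v$, let $\operatorname{med}(v)$ be the median of the inner products of $v$ with these averages. Chebyshev's and Hoeffding's inequalities give
$$|\operatorname{med}(v)-\langle v,\Pi x\rangle|\le\Delta:=C_2\big(h^{-a}+h^{1-a}/\sqrt M\big),$$
except with probability $e^{-g/8}$.

Let $\mathcal N$ be the image of the net under $\Pi$, and let $\mathcal D$ be the set of its normalized nonzero differences. For large $C_1$, the last bound holds for all $v\in\mathcal D$ with probability at least $1-e^{-h}$. Return the $u\in\mathcal N$ that minimizes $\max_{v\in\mathcal D}|\operatorname{med}(v)-\langle v,u\rangle|$.

On this event, the point $u_0\in\mathcal N$ nearest to $\Pi x$ has objective at most $\Delta+h^{-s}$. Testing in the direction $u-u_0$ gives $\|u-u_0\|\le2(\Delta+h^{-s})$. Off this event, $\|u-\Pi x\|\le2$. The total risk is therefore
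$$O\big(h^{-2s}+h^{-2a}+h^{2-2a}/M+1/M+e^{-h}\big)=O(M^{-b_*}).\qquad∎$$

Our main result is that there are no further constraints.

**Theorem 3.** Fix $K\ge1$, $\beta\ge1/2$ and $\mu,\sigma>0$, and let $r,b,a<1$. There is a sequence of graphs on which random, designed and active sampling have exponents $r$, $b$ and $a$ if and only if
$$\frac{2\beta}{2\beta+1}\le r\le b\le a\qquad\text{and}\qquad b\ge b_*(r,a). \tag{6}$$
The graphs can be taken simple, unweighted, connected and regular.

Necessity follows from (1), the ordering of the risks and Theorem 2. In the remaining case $a=1/2$, all three exponents are equal. Section V proves sufficiency.

**Corollary 2.** For $\beta\ge1/2$ and exponents below one:

- If $r\ge2/3$, and in particular if $\beta\ge1$, then $a=b$.
- If $b=r$, then $a=r$. Feedback can improve the rate only where design already does.
- If $\beta<1$, the largest possible value of $a-b$ is $(1-\sqrt\beta)^2$.

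*Proof.* First, $r\ge2/3$ means $s\ge1>a$. Second, $a>r\ge1/2$ implies $b_*>r$. Third, for $s<1$ the maximum of $a-s/(1+s-a)$ is $(1-\sqrt s)^2$, attained at $a=1+s-\sqrt s$, and (6) requires $s\ge\beta$. ∎

For example, when $\beta=1/2$, the three rates can be $M^{-1/2}$, $M^{-2/3}$ and $M^{-3/4}$. The next theorem, also proved in Section V, shows that the factor $K^2/M$ in Corollary 1 is sharp in the stated range.

**Theorem 4.** Let $K\ge3$ and $K^{3/2}\sqrt{\log K}\le M\le K^2$. There is a simple, unweighted, connected regular graph with
$$R_{\rm des}(M)\ge cK/M,\qquad R_{\rm act}(M)\le C/K,$$
where $c,C>0$ depend only on $\beta,\mu,\sigma$.

### C. Relation to Minimax Bounds for Graph Signals

The closest earlier work is [2]. It proves one lower bound for both designed and active sampling, without an amplitude restriction, and matches it on two types of graphs. For bounded signals and exponents below one, Corollary 2 establishes the equality of the two rates on all graph sequences when $\beta\ge1$. Theorems 3 and 4 show that feedback does help on some graphs when $\beta<1$ or when the bandwidth is large. They do not contradict the lower bounds of [2].

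### D. Relation to Adaptivity in Other Recovery Problems

Castro, Willett and Nowak [3] showed that feedback does not improve the rate for Hölder classes, but does for a nonconvex class of piecewise constant functions. For convex symmetric classes with noiseless randomized measurements, polynomial gains are due to Heinrich [4] and to Kunsch, Novak and Wnuk [5]. Krieg, Novak and Ullrich [6] bounded such gains. Maiti, Xu and Jamieson [7] obtained a polynomial gain for best-arm identification in linear bandits. These works do not give the three-rate relation (6).

Several of our tools are borrowed. Lemma 1 extracts a prior from the best linear estimator, as Juditsky and Nemirovski [8] do for a fixed design, following Pinsker. Their guarantee loses a logarithm of the number of quadratic constraints, which here is $N+1$. Optimizing $\|L\|_{2,1}$ goes back to Elfving [9], and Assouad's method was applied to adaptive sensing in [10]. Theorem 2 uses the entropy method [11] and directional medians of means [12]. The stopping argument in Lemma 4 is in the spirit of the perceptron mistake bound.

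## V. Extremal Graphs

We build the graphs from *cells*, which are large groups of nodes. Let $\mathcal C$ be a finite set of cells with positive rational weights $\pi_c$ summing to one. A subspace of $L^2(\pi)$ is *rational* if it is spanned by functions with rational values.

**Lemma 2.** Let $L^2(\pi)=H_0\oplus\dots\oplus H_k\oplus Z$ be an orthogonal decomposition into rational subspaces, with $H_0$ the constants. There are arbitrarily large simple connected regular graphs, with $\pi_cN$ nodes in cell $c$, whose Fourier basis begins with bases of $H_0,\dots,H_k$, in this order, and ends with a basis of $Z$.

*Proof.* Let $\Pi_l(c,c')$ and $\Pi_Z(c,c')$ be the kernels of the orthogonal projectors with respect to $\pi$. They are symmetric and rational. For a small rational $\delta\in(0,1/2)$, the kernel
$$w=\tfrac12+\delta\Big(\sum_{l=1}^k\Pi_l/l-\Pi_Z\Big)$$
takes values in $(0,1)$. Its eigenvalues on $H_0$, $H_l$ and $Z$ are $1/2$, $\delta/l$ and $-\delta$.

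Take a large odd $p$ such that $t(p-1)/2$ is an integer for every value $t$ of $w$. Let $D_t\subset\mathbb Z_p\setminus\{0\}$ be a random union of that many pairs $\{u,-u\}$. Each nontrivial character sum over $D_t$ has mean $-t$. By Hoeffding's inequality for sampling without replacement, we can choose the $D_t$ so that all these sums are $O(\sqrt{p\log p})$.

Take a finite set $\mathcal A$ and a map $c:\mathcal A\to\mathcal C$ whose fibers have sizes $\pi_c|\mathcal A|$. On $\mathcal A\times\mathbb Z_p$, join $(\alpha,u)$ to $(\alpha',u')$ when $u-u'\in D_{w(c(\alpha),c(\alpha'))}$.

On signals constant on cells, the adjacency matrix is $(p-1)|\mathcal A|$ times the operator with kernel $w$. It annihilates functions of $\alpha$ with zero mean on every cell. On each nontrivial character of $\mathbb Z_p$, it acts by an $|\mathcal A|\times|\mathcal A|$ matrix with entries $o(p)$. For large $p$, this gives the stated order. The top eigenvalue is simple with a constant eigenvector, so the graph is regular and connected. ∎

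Some cells will be called *light*. They have equal weights, with total at most a small number $\eta$. A *block* with parameters $(d,\rho,\varepsilon)$ consists of:

- orthonormal mean-zero functions $\phi_1,\dots,\phi_d$ with values in $\{0,\pm\sqrt{d/\rho}\}$, whose supports are disjoint and avoid the light cells;
- a rational space $Y$ of mean-zero functions, each agreeing off the light cells with a combination of the $\phi_k$;
- signals $y^z\in Y$, for $z\in\{\pm1\}^d$, with $\|y^z\|_\infty\le1$ and $y^z=\sqrt{\varepsilon/d}\sum_kz_k\phi_k$ off the light cells.

Let $Y''\subset Y$ consist of the functions supported on light cells. Its orthogonal complement $Y'$ in $Y$ has dimension $d$.

The *coefficients* of $x$ in the block are the numbers $\langle x,\phi_k\rangle$. Draw $m$ nodes uniformly from the union of the supports, and average $\rho\, y\,(\phi_k(i))_k$. For bounded $x$, this fixed design estimates the coefficients with total mean square error
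$$O(d\rho/m). \tag{7}$$
We use two kinds of blocks.

**Haar block.** Identify cells of total weight $1/2$ with the intervals of a fine dyadic partition of $[0,1)$. Let the $\phi_k$ be $d$ normalized Haar functions with support length $2^{-l}$, and let $Y$ be their span. Then $\rho=d\,2^{-l-1}$, and any $\varepsilon\le\rho$ is allowed.

**Probe block.** Fix positive integers $n,q,\Lambda$ and a rational $\rho$. Put $d=nq$ and $\varepsilon=\rho/(q\Lambda^2)$. Let $\gamma$ be the uniform probability measure on $\Omega=\{\pm1\}^n$. On tuples $f=(f_1,\dots,f_q)$ of functions on $\Omega$, define
$$\|f\|_\star^2=\sum_{l=1}^q\max\big\{\|f_l\|_\infty,\ \Lambda\|f_l\|_{L^2(\gamma)}\big\}^2 .$$
Choose a finite symmetric $1/2$-net $\mathcal F$ of the unit ball, consisting of rational points of the ball. Include every point of the ball with values in $\{0,\pm1,\pm1/\Lambda\}$.

There is one cell for each $f\in\mathcal F$. The $2d$ tuples whose only nonzero entry is a function $\omega\mapsto\pm\omega_i/\Lambda$ receive weight $\rho/(2d)$ each. Each opposite pair of them supports one function $\phi_{l,i}$. All other cells of the block are light.

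The space $Y$ consists of the functions $f\mapsto\xi(f)$, where $\xi$ is a linear functional, extended by zero outside the block. For $z=(z_1,\dots,z_q)\in\Omega^q$, set
$$y^z(f)=q^{-1/2}\sum_lf_l(z_l).$$
Cauchy–Schwarz gives $\|y^z\|_\infty\le1$.

A fixed probe $f$ responds weakly to a random $z$, because its $L^2$ norm is small. Once a small set containing $z_l$ has been found, however, probes supported on that set can respond at much larger amplitude. The next two lemmas quantify these effects.

**Lemma 3.** Suppose that $\tau y^z\in\mathcal E$ for all $z$, where $0<\tau\le\sigma/2$. With $M\le d/v$ samples, the minimax risk is at least $\tau^2\varepsilon/4$, where:

- $v=\varepsilon+\eta$ for random sampling;
- $v=\varepsilon/\rho$ for designed sampling, and for active sampling with a Haar block;
- $v=1/q$ for active sampling with a probe block.

*Proof.* Let $z$ be uniform, and let $I$ be its mutual information with the data. One Gaussian measurement contributes at most the variance of its mean divided by $2\sigma^2$, also conditionally.

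For random sampling, use $\|y^z\|^2\le\varepsilon+\eta$. For a Haar block, use $\|y^z\|_\infty^2=\varepsilon/\rho$. For designed sampling with a probe block, the measurements are independent given $z$ and the design, and
$$\operatorname{Var}y^z(f)\le\frac1q\sum_l\|f_l\|_{L^2(\gamma)}^2\le\frac1{q\Lambda^2}=\frac\varepsilon\rho .$$
For active sampling with a probe block, independence of the $z_l$ gives $I\le\sum_lI(z_l;\text{data}\mid z_{l'},\,l'\ne l)$. By the chain rule, a measurement at the adaptively chosen $f$ contributes at most $\tau^2\,\mathbb E\|f_l\|_\infty^2/(2q\sigma^2)$ to the $l$th term. Moreover, $\sum_l\|f_l\|_\infty^2\le1$.

In every case, $I\le\tau^2Mv/(2\sigma^2)\le d/8$. Decode the $k$th bit of $z$ as the sign of $\langle x^*,\phi_k\rangle$, with error probability $p_k$. Then $I\ge2\sum_k(1/2-p_k)^2$, so the average of the $p_k$ is at least $1/4$. Each wrong bit costs at least $\tau^2\varepsilon/d$ in squared error. ∎

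For the upper bound, suppose that $\|x\|_\infty\le2$ and that the mean of $x$ on each cell $f$ of a probe block is $c_0+\xi(f)$, with $\xi$ linear. To *query* $f$, choose a random sign, measure a uniform node in the cell $\pm f$, and multiply by that sign. The answer has mean $\xi(f)$ and second moment at most $4+\sigma^2$.

**Algorithm 2.** Let $m=2qT$ and $\lambda^2=2\log(2T\Lambda^2)$. For each $l\le q$, perform the following steps, using tuples whose only nonzero entry is the $l$th.

1. Start with $W_0=0\in\mathbb R^n$. For $k=1,\dots,T$, let
$$A_k=\{\omega\in\Omega:\ |W_j\cdot\omega|\le\lambda\|W_j\|_2\text{ for all }j<k\}.$$
Draw $i\le n$ uniformly and query $\omega_i1_{A_k}/\Lambda$. From the answer $y$, set $g_k=n\Lambda y\,e_i$ and $W_k=W_{k-1}+g_k$.
2. Draw one $k\le T$ uniformly. Query $\omega_i1_{\Omega\setminus A_k}$ for $T$ independent uniform indices $i$, and let $u^*$ be the average of the vectors $ny\,e_i$. Return $\sqrt{\varepsilon/n}\,u^*$ as the estimate of $(\langle x,\phi_{l,i}\rangle)_i$.

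All these queries belong to $\mathcal F$. Indeed, for every history, Hoeffding's inequality gives $\gamma(\Omega\setminus A_k)\le2Te^{-\lambda^2/2}=\Lambda^{-2}$.

**Lemma 4.** Under the preceding assumptions on $x$, Algorithm 2 estimates the coefficients of the block with total mean square error at most
$$C_\sigma\,\varepsilon\Big(\frac{\Lambda^2+\lambda^2}{n}+\frac{\lambda\Lambda q}{\sqrt m}+\frac{q^2n}{m}\Big). \tag{8}$$

*Proof.* Comparing the cells $f$ and $-f$ shows that $|\xi|\le2$ on $\mathcal F$. Since $\mathcal F$ is a $1/2$-net, the dual norm of $\xi$ is at most 4. Write $\xi(f)=\sum_l\xi_l(f_l)$. The dual norms $t_l$ of the $\xi_l$ satisfy $\sum_lt_l^2\le16$.

Fix $l$ and put $t=t_l$. By the Hahn–Banach theorem, $\xi_l=\xi'+\xi''$ with
$$|\xi'(F)|\le t\|F\|_\infty,\qquad|\xi''(F)|\le t\Lambda\|F\|_{L^2(\gamma)} .$$
For $A\subset\Omega$, put $u(A)=(\xi_l(\omega_i1_A))_{i\le n}$, and define $u'(A)$ and $u''(A)$ likewise. The coefficients to be estimated are $\sqrt{\varepsilon/n}\,u(\Omega)$. Testing $\xi''$ on $(v\cdot\omega)1_A$, for unit $v$, gives $\|u''(A)\|_2\le t\Lambda$.

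Given the past, $g_k$ has mean $u(A_k)$. Define
$$\bar u^2=\frac1T\sum_k\mathbb E\|u(A_k)\|_2^2,\qquad F(\omega)=\sum_k1_{A_k}(\omega)\,g_k\cdot\omega .$$
Since $A_k$ is determined by the past,
$$\mathbb E\,\xi'(F)=\sum_k\mathbb E\,[u(A_k)\cdot u'(A_k)]\ge T\bar u^2-Tt\Lambda\bar u. \tag{9}$$

The sets $A_k$ decrease from $A_1=\Omega$. If $k$ is the last index with $\omega\in A_k$, then $F(\omega)=W_{k-1}\cdot\omega+g_k\cdot\omega$. The first term has absolute value at most $\lambda\|W_{k-1}\|_2$. The second has absolute value $\|g_k\|_2$, because $g_k$ has a single nonzero coordinate. Hence
$$\|F\|_\infty\le(\lambda+2)\max_k\|W_k\|_2 .$$
Splitting $W_k$ into its drift and a martingale, Doob's inequality gives
$$\mathbb E\max_k\|W_k\|_2\le T\bar u+2n\Lambda\sqrt{(4+\sigma^2)T}.$$
Combining these bounds with (9) and $\xi'(F)\le t\|F\|_\infty$ yields
$$\bar u^2\le t(\Lambda+\lambda+2)\,\bar u+2t(\lambda+2)n\Lambda\sqrt{(4+\sigma^2)/T}.$$
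Therefore $\bar u^2\le C_\sigma\big(t^2(\Lambda^2+\lambda^2)+t\lambda n\Lambda/\sqrt T\big)$.

Given $A_k$, the vector $u^*$ has mean $u(\Omega)-u(A_k)$ and variance at most $(4+\sigma^2)n^2/T$. Thus $\mathbb E\|u^*-u(\Omega)\|_2^2\le\bar u^2+(4+\sigma^2)n^2/T$. Sum over $l$, use $\sum_lt_l\le4\sqrt q$, and multiply by $\varepsilon/n$. ∎

**Proof of sufficiency in Theorem 3.** Assume (6), so that $s\ge\beta$. The $J$th graph has one block at each scale $j=1,\dots,J$, with
$$d_j\asymp2^j,\qquad\varepsilon_j\asymp d_j^{-2s},\qquad\rho_j\asymp d_j^{\,2s/b-2s-1}. \tag{10}$$

If $b=a$, use Haar blocks on a common interval, with
$$d_j=2^j,\qquad l_j=\lceil(2+2s-2s/b)j\rceil,\qquad\varepsilon_j=\rho_jd_j^{\,1-2s/b}\le\rho_j .$$
Since $b\ge r=2s/(2s+1)$, the levels $l_j$ are distinct and $l_j\ge j$.

If $b<a$, then (6) gives $1/2\le s<a$ and
$$2s/b-2s\le2-2a. \tag{11}$$
Put $\nu=2s/a\in(1,2)$. Use probe blocks on disjoint sets of cells, with
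$$n_j=\lceil2^{j(2-\nu)}\rceil,\qquad q_j=\lceil2^{j(\nu-1)}\rceil,\qquad\Lambda_j=\lceil2^{j(s/b-s/a)}\rceil .$$
By (11), the exponent of $\rho_j$ in (10) is at most $1-2a<0$. We can therefore choose rational $\rho_j$ with $\sum_j\rho_j\le1/2$.

*The graph.* For each $j$, add $\lceil2^{js/\beta}\rceil$ pairs of light cells. Let $G_j$ be the space of functions supported on these cells that take opposite values on each pair. These spaces serve only to shift frequency indices. One further cell receives the unused weight. Apply Lemma 2 to the ordered list
$$H_0,\ G_1,\ Y_1',\ \dots,\ G_J,\ Y_J',\ \textstyle\bigoplus_jY_j'',$$
with $Z$ the orthogonal complement of their sum. The total dimension $D$ of the list does not depend on the weights. We choose $\eta<D^{-2\beta}\le2^{-2sJ}$. The frequency indices of $Y_j'$ lie between $2^{js/\beta}$ and a constant multiple of it.

The component $\zeta\in Z$ of any $x\in\mathcal E$ satisfies $\|\zeta\|^2\le\mu(N-|\mathcal C|)^{-2\beta}$. With the cell weights fixed, take $N$ so large that this forces $\|\zeta\|_\infty\le1/J$.

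*Lower bounds.* At scale $j$, we have $\|y^z\|^2\le\varepsilon_j+\eta$. The component of $y^z$ in $Y_j''$ has energy at most $\eta$, because that space is supported on light cells. Hence
$$S(y^z)\lesssim2^{2sj}(\varepsilon_j+\eta)+D^{2\beta}\eta\lesssim1 .$$
Lemma 3 therefore applies with a constant $\tau$. For random, designed and active sampling, $d_j/v$ has order $d_j^{2s/r}$, $d_j^{2s/b}$ and $d_j^{2s/a}$, respectively. Choose the first scale at which $d_j/v\ge M$; it exists for all large $J$. This gives lower bounds of orders $M^{-r}$, $M^{-b}$ and $M^{-a}$.

*Truncation.* For the upper bounds, we may assume that $M$ is large. Let $x\in\mathcal E$ and $2^j\ge K$. Dropping all frequencies from $Y_j'$ onward loses energy at most $\mu2^{-2sj}$. Off the light cells, what remains is the mean of $x$ plus a combination of the functions $\phi_k$ from scales below $j$. On the light cells, this expression differs from $x$ by at most 2.

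Thus projecting onto the constants and the $\phi_k$ of blocks with $d_j\le d$ loses energy $O(d^{-2s})$, for large $d$ and then large $J$. The mean is estimated with risk $O(1/M)$ from half the samples. It remains to estimate the coefficients.

*Random and designed sampling.* As in (1), random sampling has risk $O(d^{-2s}+d/M)$. This is $O(M^{-r})$ at $d=M^{1/(2s+1)}$.

For designed sampling, keep the scales with $d_j\le d_*=M^{b/(2s)}$. Give scale $j$ a budget $m_j\asymp M(d_j/d_*)^{s/b-s}$, with total at most $M/2$. By (7) and (10), the errors form a geometric series with sum $O(d_*^{\,2s/b-2s}/M)=O(M^{-b})$. Truncation costs the same order. This completes the case $b=a$.

*Active sampling when $b<a$.* Clip the final output to $[-1,1]$, so that the loss is at most 4. For any strategy, the laws of the data under $x$ and $x-\zeta$ differ in total variation by at most $\sqrt M/(J\sigma)$. As $J\to\infty$, we may therefore replace $x$ by $x-\zeta$. This signal satisfies the assumptions of Lemma 4 in every block.

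Put $d_-=M^{1/2}$, $d_+=M^{1/\nu}$ and $\theta=(1-a)/2$. Discarding the scales above $d_+$ costs $O(d_+^{-2s})=O(M^{-a})$.

For $d_j\le d_-$, use the fixed design with $m_j\asymp M(d_j/d_-)^\theta$. By (7) and (11), the error at scale $j$ is
$$O(d_j^{2-2a}/m_j)=O\big(M^{-a}(d_j/d_-)^{3\theta}\big).$$
These errors sum to $O(M^{-a})$.

For $d_-<d_j\le d_+$, use Algorithm 2 with $m_j\asymp M(d_j/d_+)^\theta$. Here $m_j\gtrsim M^{3/4}$ and $q_j\lesssim M^{1/2}$, so $m_j$ can be rounded to a multiple of $2q_j$. Both families of budgets are geometric, and their total can be kept below $M/2$. Also $\lambda^2\lesssim\log M\lesssim\Lambda_j^2$. By (11), the first and last terms of (8) satisfy
$$E_1:=\frac{\varepsilon_j\Lambda_j^2}{n_j}\lesssim d_j^{-2a}\le M^{-a}\Big(\frac{d_-}{d_j}\Big)^\theta,$$
$$E_2:=\frac{\varepsilon_jq_j^2n_j}{m_j}\asymp\frac{d_j^{\nu(1-a)}}{m_j}\lesssim M^{-a}\Big(\frac{d_j}{d_+}\Big)^\theta .$$
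Each sums to $O(M^{-a})$. The middle term is $\lambda\sqrt{E_1E_2}\lesssim\lambda M^{-a}(d_-/d_+)^{\theta/2}$. Since $d_+/d_-$ is a positive power of $M$, its sum over $O(\log M)$ scales is also $O(M^{-a})$. ∎

**Proof of Theorem 4.** Use a single probe block with
$$q=1,\qquad n=K-1,\qquad\Lambda=\lceil\sqrt{M/n}\,\rceil,\qquad\rho=1/2,$$
and one cell for the unused weight. Then $\varepsilon\asymp K/M$. Apply Lemma 2 to $H_0,Y',Y''$, with $\eta<D^{-2\beta}$ as before.

The space $Y'$ lies within the first $K$ frequencies, so $S(y^z)\le2$. Since $M\le n\Lambda^2=d\rho/\varepsilon$, Lemma 3 gives $R_{\rm des}(M)\ge cK/M$.

Take $N$ so large that the effect of $\zeta$ on the risk is at most $1/K$. Estimate the mean from half the samples, and run Algorithm 2 on the rest. By (8) and the truncation argument,
$$R_{\rm act}(M)\le C\Big(\frac1K+\frac{\sqrt{K\log K}}{M}+\frac{K^2}{M^2}+\frac1M+K^{-2\beta}\Big)\le\frac{C'}K.\qquad∎$$

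## VI. Conclusions

For bounded approximately bandlimited signals with $\beta\ge1/2$, we determined all triples of exponents below one that random, designed and active sampling can have in the limit of large graphs. Designed sampling can reach any exponent from that of random sampling up to, but excluding, one, even on regular graphs. Feedback can improve it further exactly when $\beta<1$, by at most $(1-\sqrt\beta)^2$. For $\beta\ge1$ on connected regular graphs, a linear estimator with fixed sampling scores is within a constant factor of every active strategy once $M\ge K^2$.

We have not classified triples containing the exponent one, or treated $\beta<1/2$. Our graphs are dense and far larger than Theorem 1 requires, and the smallest graphs with these separations remain to be found.
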